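# Target maps and linear optimization over arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-following algorithms have so far relied on the algebraic structure of symmetric cones. We show that this structure is not needed. From any logarithmically homogeneous self-concordant barrier on a regular convex cone, we construct an explicit target map. It is a homeomorphism from every nonempty primal-dual strictly feasible region onto the open dual cone, and its weighted barriers are self-concordant after scaling. The resulting algorithm starts at any strictly feasible pair and matches the iteration bound known for symmetric cones. A second construction, given by integrals, yields a real-analytic target map on every regular cone. Finally, we prove that a cone admits a smooth barrier-induced target map that is well conditioned, independently of the problem data, if and only if the cone is polyhedral.

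2020 *Mathematics Subject Classification.* 90C25; 90C51; 52A20.

*Key words and phrases.* Conic programming; Weighted analytic center; Target-following algorithm; Hilbert geometry.

## 1. Introduction

The subject of this paper is the target-following approach to linear optimization over convex cones. In linear programming, the map $(x,s)\mapsto(x_1s_1,\dots,x_ns_n)$ identifies the primal-dual strictly feasible region with the positive orthant, whatever the problem data [13, 15]. S. Mizuno [16] and B. Jansen, C. Roos, T. Terlaky and J.-P. Vial [12] turned this fact into a method. One plans a sequence of targets in the orthant and follows it with Newton steps, so that any strictly feasible pair can serve as a starting point. Weighted barriers also underlie the improved iteration bounds of [14, 26].

Extending the method beyond the orthant has been difficult, because the natural substitutes for the componentwise product are usually not injective. R. Monteiro and J.-S. Pang [17] obtained a homeomorphism on part of the strictly feasible region of a semidefinite problem. C. B. Chua found a bijective target map for semidefinite programming [4], and then for all symmetric cones by combining Jordan algebras with $T$-algebras [5]. In a later report [6] he defined a target map for general cones through barriers for decreasing sequences of faces, and made it computationally tractable for symmetric cones. The parabolic target space of Yu. Nesterov [18] has likewise been carried as far as symmetric cones [9]. For general cones, L. Tunçel [29] constructed primal-dual scalings at each pair, but these are not global coordinates.

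We treat an arbitrary regular cone $\mathcal K$ with a logarithmically homogeneous self-concordant barrier $F$ of parameter $\nu$, and prove three results.

First, there is an explicit target map that needs only the gradient of $F$ and a ratio test in the dual cone. It is a homeomorphism on every nonempty strictly feasible region, including those of maximal monotone complementarity problems (Theorem 4). On a product of half-lines it is the map of linear programming. For linear conic problems it gives a full Newton step algorithm that travels from any strictly feasible pair to any weighted center (Theorem 6). The iteration bound is never worse than the direct analogue of the bound in [5], and it can be smaller by a factor of order $\sqrt\nu$. The algorithm uses neither the conjugate barrier nor barriers for faces.

Second, every regular cone has a real-analytic target map that contains the central path of the universal barrier (Theorem 7). The sensitivity of its centers to the target is bounded independently of the data. This map is defined by integrals, and we make no claim about the cost of evaluating it.

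Third, one feature of linear programming does not extend. There, the differential of the target map and its inverse are both bounded independently of the data. Among smooth target maps induced by self-concordant barriers, this is possible, even at a single target, only when the cone is polyhedral. Conversely, every polyhedral cone has such a map (Theorem 8).

The first construction starts with a ratio test that exposes a face, in the spirit of [6]. The new step is to stop there and represent the whole remainder by the logarithm of one linear form. Barriers with one heavily weighted logarithm go back to the method of centers [24]. The third result rests on a theorem of B. Colbois and P. Verovic [7] on Hilbert geometries.

Section 2 collects facts about barriers and introduces a transport between base points. Section 3 defines the weighted analytic centers, and Section 4 gives the target map and the algorithm. Section 5 bounds the number of iterations. Section 6 deals with smoothness and conditioning.

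## 2. Barriers on convex cones

### 2.1. Normal barriers

Let $(\mathbb E,\langle\cdot,\cdot\rangle)$ be a Euclidean space of dimension $n$. A *regular cone* $\mathcal K\subset\mathbb E$ is a nonempty open convex cone whose closure contains no line. Its open dual cone is
$$\mathcal K^\sharp=\{s:\langle s,x\rangle>0\ \text{ for all } 0\ne x\in cl(\mathcal K)\}.$$
Each $x\in\mathcal K$ defines a norm
$$|h|_x=\min\{t\ge0:tx\pm h\in cl(\mathcal K)\}=\max_{0\ne u\in cl(\mathcal K^\sharp)}\frac{|\langle u,h\rangle|}{\langle u,x\rangle}. \tag{2.1}$$
For $s\in\mathcal K^\sharp$, the norm $|\cdot|_s$ is defined in the same way from $\mathcal K^\sharp$.

A *$\nu$-normal barrier* is a convex $C^3$ function $F$ on $\mathcal K$ that tends to $\infty$ at the boundary and satisfies
$$|D^3F(x)[h,h,h]|\le2\,(D^2F(x)[h,h])^{3/2},\qquad F(tx)=F(x)-\nu\log t\quad(t>0).$$
Its Hessian is positive definite. We write $x^\sharp=-\nabla F(x)$ and $\|h\|_x^2=D^2F(x)[h,h]$.

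**Proposition 1.** *Let $F$ be a $\nu$-normal barrier and $x\in\mathcal K$.*

(a) *$x^\sharp\in\mathcal K^\sharp$, $\nabla^2F(x)x=x^\sharp$, $\langle x^\sharp,x\rangle=\nu\ge1$, and $|\langle x^\sharp,h\rangle|\le\sqrt\nu\,\|h\|_x$.*

(b) *$|h|_x\le\|h\|_x\le\nu|h|_x$. In particular, $x+h\in\mathcal K$ if $\|h\|_x<1$.*

(c) *$F(x+h)\le F(x)-\langle x^\sharp,h\rangle+\|h\|_x^2$ if $\|h\|_x\le\frac12$.*

(d) *$F_*(s)=\sup_{z\in\mathcal K}\{-\langle s,z\rangle-F(z)\}$ is a $\nu$-normal barrier for $\mathcal K^\sharp$, and it is nonincreasing along directions in $cl(\mathcal K^\sharp)$. Moreover, $\nabla^2F_*(x^\sharp)=\nabla^2F(x)^{-1}$ and $F(x)+F_*(x^\sharp)=-\nu$.*

*Proof.* See [21, Chapter 2] or [20, Chapter 5]. The upper bound in (b) follows by applying the standard inequality $\|z\|_x\le\langle x^\sharp,z\rangle$, valid for $z\in cl(\mathcal K)$, to $z=|h|_x\,x\pm h$. □

### 2.2. Transport of dual vectors

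**Lemma 1.** *For $x\in\mathcal K$, each $s\in\mathcal K^\sharp$ has a unique decomposition*
$$s=\mu x^\sharp+u,\qquad\mu>0,\quad u\in\partial\mathcal K^\sharp.$$
*Both $\mu$ and $u$ depend continuously on $(x,s)$.*

*Proof.* Let $\lambda$ be the minimum of $\langle s,z\rangle/\langle x^\sharp,z\rangle$ over the unit vectors $z\in cl(\mathcal K)$. By compactness, $\lambda$ is positive and continuous in $(x,s)$. The vector $s-\mu x^\sharp$ lies in $\mathcal K^\sharp$, on its boundary, or outside its closure according as $\mu<\lambda$, $\mu=\lambda$ or $\mu>\lambda$. □

With this decomposition, we define the *transport from $x$ to $x'\in\mathcal K$* by
$$\mathcal P_{x\to x'}(s)=\mu\,(x')^\sharp+\frac{\langle u,x\rangle}{\langle u,x'\rangle}\,u, \tag{2.2}$$
where the last term is zero if $u=0$.

**Proposition 2.** *The vector $\mathcal P_{x\to x'}(s)$ lies in $\mathcal K^\sharp$ and is continuous in $(x,x',s)$. The maps $\mathcal P_{x\to x'}$ and $\mathcal P_{x'\to x}$ are mutually inverse, and $\langle\mathcal P_{x\to x'}(s),x'\rangle=\langle s,x\rangle$.*

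*Proof.* By (2.1), the ratio in (2.2) is at most $|x|_{x'}$. This gives continuity where $u=0$, and continuity elsewhere is clear. The last term of (2.2) lies in $\partial\mathcal K^\sharp$. Hence (2.2) is the decomposition at $x'$ of an element of $\mathcal K^\sharp$, and transporting back returns $s$. Both inner products equal $\mu\nu+\langle u,x\rangle$. □

From now on we fix a product decomposition $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_p$, where $p=1$ is allowed. Each $\mathcal K_i$ carries a $\nu_i$-normal barrier $F_i$, and we put $F=\sum_iF_i$ and $\nu=\sum_i\nu_i$. The transport is applied to each factor separately, so Proposition 2 remains valid. We also fix a point $e\in\mathcal K$.

## 3. Weighted analytic centers

Consider the primal-dual pair
$$\inf\{\langle c,x\rangle:\langle a_k,x\rangle=b_k\ (1\le k\le m),\ x\in cl(\mathcal K)\}, \tag{3.1a}$$
$$\sup\Big\{\sum_kb_ky_k:\sum_ky_ka_k+s=c,\ s\in cl(\mathcal K^\sharp)\Big\}. \tag{3.1b}$$
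We always assume that a strictly feasible pair $(\hat x,\hat s)$ exists. With $L=\{a_1,\dots,a_m\}^\perp$, the strictly feasible regions are
$$\mathcal F_p^\circ=(\hat x+L)\cap\mathcal K,\qquad\mathcal F_d^\circ=(c+L^\perp)\cap\mathcal K^\sharp.$$

The affine space $(\hat x+L)\times(c+L^\perp)$ is a maximal monotone subset of $\mathbb E\times\mathbb E$. We call any maximal monotone set $\mathcal M$ *strictly feasible* if $\mathcal M^\circ=\mathcal M\cap(\mathcal K\times\mathcal K^\sharp)$ is nonempty.

A *weighted barrier* is a positive multiple $G$ of some normal barrier for $\mathcal K$. Its *degree* is the constant $\langle-\nabla G(x),x\rangle$. A *weighted analytic center* for $G$ is a pair $(x,s)\in\mathcal M^\circ$ with $s=-\nabla G(x)$. The following argument is standard; cf. [15].

**Theorem 1.** *A strictly feasible maximal monotone set $\mathcal M$ has exactly one weighted analytic center for each weighted barrier $G$.*

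*Proof.* Two distinct centers would satisfy $\langle x-x',s-s'\rangle<0$, since $G$ is strictly convex. This contradicts monotonicity.

For existence, let $(\hat x,\hat s)\in\mathcal M^\circ$ and let $g$ be the degree of $G$. The operator $A=\mathcal M+\nabla G$ is maximal monotone, because $\hat x$ lies in the domain of $\mathcal M$ and in the interior of the domain of $\nabla G$ [25, Chapter 12]. By Minty's theorem, for each $\varepsilon>0$ there is $(x_\varepsilon,s_\varepsilon)\in\mathcal M$ with $x_\varepsilon\in\mathcal K$ and
$$s_\varepsilon+\nabla G(x_\varepsilon)=-\varepsilon(x_\varepsilon-\hat x).$$
Monotonicity and $-\nabla G(x_\varepsilon)\in\mathcal K^\sharp$ give
$$0\ge\langle s_\varepsilon+\nabla G(x_\varepsilon),x_\varepsilon-\hat x\rangle\ge\langle\hat s,x_\varepsilon-\hat x\rangle-g.$$
Since $\hat s\in\mathcal K^\sharp$, the points $x_\varepsilon$ are bounded. The graph of $A$ is closed, so any limit point as $\varepsilon\to0$ is a zero of $A$. □

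We now attach a weighted barrier to each *target* $w\in\mathcal K^\sharp$. Decompose each component at $e_i$:
$$w_i=\mu_ie_i^\sharp+u_i,\qquad\omega_i=\langle u_i,e_i\rangle,\qquad\mu(w)=\min_i\mu_i.$$
We call $\mu_i$ and $\omega_i$ the *weights* of $w$, and define
$$F_w(x)=\sum_{i=1}^p\big(\mu_iF_i(x_i)-\omega_i\log\langle u_i,x_i\rangle\big). \tag{3.2}$$
Logarithms with $u_i=0$ are omitted.

**Theorem 2.** *For each $w\in\mathcal K^\sharp$, the function $F_w/\mu(w)$ is a normal barrier with parameter $\langle w,e\rangle/\mu(w)$, and $\nabla^2F_w\succeq\mu(w)\nabla^2F$.*

*Proof.* Fix $x$ and $h$. Put $\alpha_i=\|h_i\|_{x_i}$ and $\beta_i=\langle u_i,h_i\rangle/\langle u_i,x_i\rangle$, with $\beta_i=0$ if $u_i=0$. By (2.1) and Proposition 1(b), $|\beta_i|\le\alpha_i$. We have
$$D^2F_w(x)[h,h]=\sum_i(\mu_i\alpha_i^2+\omega_i\beta_i^2)\ge\mu(w)\sum_i\alpha_i^2. \tag{3.3}$$
Consequently
$$
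\begin{aligned}
|D^3F_w(x)[h,h,h]|&\le2\sum_i(\mu_i\alpha_i^3+\omega_i|\beta_i|^3)\\
&\le2\,(\max_i\alpha_i)\,D^2F_w(x)[h,h]\le\frac{2}{\sqrt{\mu(w)}}\,(D^2F_w(x)[h,h])^{3/2}.
\end{aligned}
$$
All terms of (3.2) are bounded below on bounded sets, so $F_w$ tends to $\infty$ at the boundary. It is logarithmically homogeneous of degree $\sum_i(\mu_i\nu_i+\omega_i)=\langle w,e\rangle$. □

**Theorem 3.** *For each $(x,s)\in\mathcal K\times\mathcal K^\sharp$ there is exactly one $w\in\mathcal K^\sharp$ with $s=-\nabla F_w(x)$, namely $w=\mathcal P_{x\to e}(s)$.*

*Proof.* Differentiating (3.2) gives $-\nabla F_w(x)=\mathcal P_{e\to x}(w)$. Now apply Proposition 2. □

### 3.1. Approximating weighted analytic centers

We return to (3.1). For $x\in\mathcal F_p^\circ$ and a target $w$, let $H=\nabla^2F_w(x)$. The *Newton step towards $w$* solves
$$\Delta\in L,\qquad s_+\in c+L^\perp,\qquad s_++H\Delta=-\nabla F_w(x), \tag{3.4}$$
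and sets $x_+=x+\Delta$. The system has a unique solution, since $H$ is positive definite. We measure proximity by
$$d(x;w)=\max_{0\ne h\in L}\frac{|\langle c+\nabla F_w(x),h\rangle|}{\sqrt{\mu(w)\langle Hh,h\rangle}}=\sqrt{\frac{\langle H\Delta,\Delta\rangle}{\mu(w)}}, \tag{3.5}$$
with $d=0$ if $L=\{0\}$. The recovery of a dual solution from a primal Newton step is as in [19].

**Lemma 2.** *If $d(x;w)\le\frac1{11}$, then $(x_+,s_+)$ is strictly feasible, $d(x_+;w)\le\frac1{100}$, and $\langle x_+,s_+\rangle\le\langle w,e\rangle$.*

*Proof.* Write $\mu=\mu(w)$ and $d=d(x;w)$, and let $G$ be the normal barrier $F_w/\mu$. The vector $\Delta$ has norm $d$ in the Hessian of $G$ at $x$. The vector $s_+/\mu+\nabla G(x)$ has norm $d$ in the Hessian of $G_*$ at $-\nabla G(x)$. Strict feasibility follows from Proposition 1(b) and (d).

The number $d$ is the Newton decrement of $\langle c,\cdot\rangle/\mu+G$ on $\mathcal F_p^\circ$. The standard estimate for self-concordant functions [21, Section 2.2] gives
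$$d(x_+;w)\le\Big(\frac d{1-d}\Big)^2\le\frac1{100}.$$
Finally, $s_+=H(x-\Delta)$, so $\langle x_+,s_+\rangle=\langle Hx,x\rangle-\langle H\Delta,\Delta\rangle\le\langle w,e\rangle$. □

## 4. Target map

A *barrier family* on $\mathcal K$ is a family $\{G_w\}_{w\in W}$ of weighted barriers, indexed by an open set $W\subseteq\mathbb E$, such that
$$(x,w)\mapsto(x,-\nabla G_w(x))$$
is a homeomorphism from $\mathcal K\times W$ onto $\mathcal K\times\mathcal K^\sharp$. Its *target map* sends $(x,s)$ to the unique $w$ with $s=-\nabla G_w(x)$.

**Theorem 4.** *Let $\mathcal M$ be a strictly feasible maximal monotone set. The target map of any barrier family restricts to a homeomorphism from $\mathcal M^\circ$ onto $W$. In particular,*
$$\mathcal T(x,s)=\mathcal P_{x\to e}(s)$$
*is a homeomorphism from $\mathcal M^\circ$, and hence from $\mathcal F_p^\circ\times\mathcal F_d^\circ$, onto $\mathcal K^\sharp$. It satisfies $\langle\mathcal T(x,s),e\rangle=\langle x,s\rangle$. Moreover, $\mathcal T(x,s)=\mu e^\sharp$ exactly when $s=\mu x^\sharp$.*

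*Proof.* The restriction is continuous, and it is bijective by Theorem 1. Minty's parametrization $(x,s)\mapsto x+s$ identifies $\mathcal M^\circ$ with an open subset of $\mathbb E$ [25, Chapter 12]. Invariance of domain then shows that the inverse is continuous.

By Proposition 2 and Theorems 2 and 3, $\{F_w\}$ is a barrier family with target map $\mathcal T$. The last two assertions follow from (2.2). □

Thus the central path corresponds to the ray through $e^\sharp$. If every factor is a half-line, with $F_i=-\log$ and $e_i=1$, then $\mathcal T(x,s)=(x_1s_1,\dots,x_ns_n)$. For a second-order cone with its standard barrier, the functions (3.2) are, up to additive constants, the dual weighted barriers of [5] with decreasing weights. For simple symmetric cones of higher rank the two families differ.

### 4.1. Target-following algorithm

Two targets $w$ and $w'$ are *aligned* if, for each $i$, the vectors $u_i$ and $u_i'$ are nonnegative multiples of a common vector. Alignment plays the part of the common Jordan frame in [5]. For aligned targets, put
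$$\delta(w,w')^2=\frac1{\mu(w)}\sum_{i=1}^p\left(\frac{\nu_i(\mu_i'-\mu_i)^2}{\mu_i}+\frac{(\omega_i'-\omega_i)^2}{\mu_i+\omega_i}\right).$$
A *$\delta$-sequence* of length $N$ is a sequence of targets $w_0,\dots,w_N$ in which consecutive terms are aligned and $\delta(w_k,w_{k+1})\le\delta$. For the orthant this is the notion used in [16] and [5].

**Algorithm 1.** (Target following over a regular cone) *Given a strictly feasible pair $(\hat x,\hat s)$ and a target $w_{\rm out}$.*

1. *Choose a $\frac1{20}$-sequence from $w_0=\mathcal T(\hat x,\hat s)$ to $w_N=w_{\rm out}$, and set $(x_0,s_0)=(\hat x,\hat s)$.*
2. *For $k=1,\dots,N$, obtain $(x_k,s_k)$ by the Newton step (3.4) from $x_{k-1}$ towards $w_k$.*
3. *Output $(x_N,s_N)$.*

### 4.2. Analysis of the algorithm

**Lemma 3.** *If $w$ and $w'$ are aligned and $\delta=\delta(w,w')<\frac12$, then for all $x\in\mathcal F_p^\circ$,*
$$d(x;w')\le\frac{d(x;w)+\sqrt2\,\delta}{1-2\delta}\qquad\text{and}\qquad\delta(w',w)\le\frac{\delta}{1-2\delta}.$$

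*Proof.* Since $\nu_i\ge1$ and $\mu_i\ge\mu(w)$, the definition of $\delta$ gives
$$|\mu_i'-\mu_i|\le\delta\mu_i,\qquad|\omega_i'-\omega_i|\le\delta(\mu_i+\omega_i). \tag{4.1}$$
Hence each of $\mu(w')$, $\mu_i'$ and $\m_{\,}$-free sum $\mu_i'+\omega_i'$ is at least $1-2\delta$ times the corresponding quantity for $w$. This proves the second inequality.

Define $\alpha_i$ and $\beta_i$ as in Theorem 2, using the common direction of $u_i$ and $u_i'$. Let $H$ and $H'$ be the Hessians of $F_w$ and $F_{w'}$ at $x$. From $|\beta_i|\le\alpha_i$ and (3.3),
$$\sum_i\big(\mu_i\alpha_i^2+(\mu_i+\omega_i)\beta_i^2\big)\le2\langle Hh,h\rangle. \tag{4.2}$$
Together, (4.1) and (4.2) show that $H'\succeq(1-2\delta)H$. By the Cauchy–Schwarz inequality and (4.2),
$$
\begin{aligned}
|\langle\nabla F_{w'}(x)-\nabla F_w(x),h\rangle|&\le\sum_i\big(|\mu_i'-\mu_i|\sqrt{\nu_i}\,\alpha_i+|\omega_i'-\omega_i|\,|\beta_i|\big)\\
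&\le\delta\sqrt{2\mu(w)\langle Hh,h\rangle}.
\end{aligned}
$$
Substituting these estimates into (3.5) gives the first inequality. □

**Theorem 5.** *Each iterate of Algorithm 1 is strictly feasible, with $d(x_k;w_k)\le\frac1{100}$ and $\langle x_k,s_k\rangle\le\langle w_k,e\rangle$. The same holds for $k\ge1$ along any $\frac1{20}$-sequence, started at any $x_0\in\mathcal F_p^\circ$ with $d(x_0;w_0)\le\frac1{100}$.*

*Proof.* We have $d(\hat x;\mathcal T(\hat x,\hat s))=0$, because $c-\hat s\in L^\perp$. If $d(x_{k-1};w_{k-1})\le\frac1{100}$, then Lemma 3 gives
$$d(x_{k-1};w_k)\le\frac{10}9\Big(\frac1{100}+\frac{\sqrt2}{20}\Big)<\frac1{11}.$$
Lemma 2 completes the inductive step. □

## 5. Finding analytic centers

For a target $w$, put
$$\bar\mu(w)=\frac{\langle w,e\rangle}{\nu},\qquad\Lambda(w)=1+\log\frac{\bar\mu(w)}{\mu(w)}\ge1.$$
All constants implied by $O(\cdot)$ in this section are absolute.

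**Lemma 4.** *Any two targets $w$ and $w'$ are joined by a $\frac1{20}$-sequence of length*
$$O\left(\sqrt\nu\left(\Lambda(w)+\Lambda(w')+\left|\log\frac{\bar\mu(w)}{\bar\mu(w')}\right|\right)\right).$$

*Proof.* By Lemma 3, the reverse of a $\frac1{22}$-sequence is a $\frac1{20}$-sequence. For any target $v$ and $t\ge0$, the targets $v$ and $v+te^\sharp$ are aligned, and
$$\mu(v+te^\sharp)=\mu(v)+t,\qquad\delta(v,v+te^\sharp)\le\frac{\sqrt\nu\,t}{\mu(v)}. \tag{5.1}$$
Such steps join $\bar\mu(w)e^\sharp$ and $\bar\mu(w')e^\sharp$ within the stated bound. It therefore suffices to find a $\frac1{22}$-sequence of length $O(\sqrt\nu\,\Lambda(w))$ from $w$ to $\bar\mu e^\sharp$, where $\bar\mu=\bar\mu(w)$.

For $0\le\theta\le1$, let
$$v_\theta=\bar\mu e^\sharp+\theta\,(w-\mu(w)e^\sharp).$$
These targets are aligned, and $\mu(v_\theta)=\bar\mu$. By (5.1), we reach $v_1$ from $w$ in $O(\sqrt\nu\,\Lambda(w))$ steps.

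Put $\rho_i=\mu_i-\mu(w)\ge0$. The weights of $v_\theta$ are $\bar\mu+\theta\rho_i$ and $\theta\omega_i$. Hence, for $\theta>0$,
$$\delta(v_\theta,v_{\theta'})^2\le\frac{(\theta-\theta')^2}{\bar\mu\,\theta}\sum_i(\nu_i\rho_i+\omega_i)\le\frac{\nu(\theta-\theta')^2}{\theta}.$$
Take $\theta=(j/M)^2$ for $j=M,M-1,\dots,0$, where $M=\lceil44\sqrt\nu\,\rceil$. Each step then has $\delta\le2\sqrt\nu/M\le\frac1{22}$. □

The first part of this sequence can be shortened by adapting the step to the iterate. For $x\in\mathcal F_p^\circ$, define
$$\sigma(x;w)=\max_{0\ne h\in L}\frac{\sqrt{\mu(w)}\,|\langle x^\sharp,h\rangle|}{\sqrt{\langle\nabla^2F_w(x)h,h\rangle}}\le\sqrt\nu,$$
with $\sigma=0$ if $L=\{0\}$. Computing it takes one linear system of the type (3.4).

**Algorithm 2.** (Adaptive target following) *Given a strictly feasible pair $(\hat x,\hat s)$ and a target $w_{\rm out}$.*

1. *Set $k=0$, $(x_0,s_0)=(\hat x,\hat s)$ and $w_0=\mathcal T(\hat x,\hat s)$.*
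2. *While $\mu(w_k)<\bar\mu(w_0)$:*
   - (a) *Set $\varepsilon_k=1/(20\max\{1,\sigma(x_k;w_k)\})$ and $w_{k+1}=w_k+\varepsilon_k\mu(w_k)e^\sharp$.*
   - (b) *Obtain $(x_{k+1},s_{k+1})$ by the Newton step from $x_k$ towards $w_{k+1}$, and increase $k$ by one.*
3. *Follow the sequence of Lemma 4 from $w_k$ to $w_{\rm out}$, with one Newton step per target.*

The bound involves the usual functional measure of proximity to the central path,
$$\Phi(x,s)=F(x)+F_*(s)+\nu\log\frac{\langle x,s\rangle}\nu+\nu\ge0.$$
The Cauchy–Schwarz estimate in its proof is modelled on the path-length estimates in [22] and [8].

**Theorem 6.** *Let $(\hat x,\hat s)$ be strictly feasible for (3.1). Put $\Lambda=\Lambda(\mathcal T(\hat x,\hat s))$ and $\Phi=\Phi(\hat x,\hat s)$. For any target $w_{\rm out}$, Algorithm 2 takes*
$$O\left(\Lambda+\sqrt{\Lambda(\Phi+\nu)}+\sqrt\nu\left(\Lambda(w_{\rm out})+\left|\log\frac{\langle\hat x,\hat s\rangle}{\langle w_{\rm out},e\rangle}\right|\right)\right)$$
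*full Newton steps. All iterates are strictly feasible. The last one satisfies $d(x;w_{\rm out})\le\frac1{100}$ and $\langle x,s\rangle\le\langle w_{\rm out},e\rangle$. Moreover, $\Phi+\nu\le\nu\Lambda$, so the first two terms are always $O(\sqrt\nu\,\Lambda)$.*

*Proof. (One iteration of Step 2)* Suppose that $d(x_k;w_k)\le\frac1{100}$. Abbreviate $\mu=\mu(w_k)$, $\sigma=\sigma(x_k;w_k)$ and $\varepsilon=\varepsilon_k$. Then $F_{w_{k+1}}=F_{w_k}+\varepsilon\mu F$. By Theorem 2, the Hessians $H$ and $H'$ of $F_{w_k}$ and $F_{w_{k+1}}$ at $x_k$ satisfy $H\preceq H'\preceq(1+\varepsilon)H$. From (3.5),
$$d(x_k;w_{k+1})\le\tfrac1{100}+\varepsilon\sigma\le0.06.$$
Lemma 2 therefore applies, and the proximity bound is maintained.

Let $P$ and $P'$ be the inverses of the compressions of $H$ and $H'$ to $L$, extended by zero on $L^\perp$. Then $(1+\varepsilon)^{-1}P\preceq P'\preceq P$. With $r=c+\nabla F_{w_k}(x_k)$, we have
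$$\Delta=P'(\varepsilon\mu x_k^\sharp-r),\qquad\langle r,Pr\rangle\le\frac{\mu}{100^2},\qquad\langle x_k^\sharp,Px_k^\sharp\rangle=\frac{\sigma^2}\mu.$$
Also, $\|\Delta\|_{x_k}\le0.06$ by Theorem 2 and (3.5). Proposition 1(c) now yields
$$F(x_k)-F(x_{k+1})\ge\frac{\varepsilon\sigma^2}{1+\varepsilon}-\frac\sigma{100}-0.0036.$$
The right side is at least $\sigma/30$ if $\sigma\ge1$, and at least $-1/60$ if $\sigma<1$. In both cases,
$$\varepsilon_k^{-1}\le600\,\big(F(x_k)-F(x_{k+1})\big)+30. \tag{5.2}$$

*(Number of iterations of Step 2)* The loop ends because $\varepsilon_k\ge1/(20\sqrt\nu)$. Suppose that it takes $N\ge1$ iterations, and write $\bar\mu=\langle\hat x,\hat s\rangle/\nu$. Then $\bar\mu\le\mu(w_N)\le1.05\,\bar\mu$, which gives
$$\sum_{k<N}\varepsilon_k\le2\log\frac{\mu(w_N)}{\mu(w_0)}\le2\Lambda,\qquad\nu\bar\mu\le\langle w_N,e\rangle\le3\nu\bar\mu. \tag{5.3}$$
Since $\langle x_N-\hat x,s_N-\hat s\rangle=0$ and $\langle\hat x,s_N\rangle>0$,
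$$\langle x_N,\hat s\rangle\le\langle\hat x,\hat s\rangle+\langle x_N,s_N\rangle\le4\nu\bar\mu.$$
The definition of $F_*$ then shows that
$$F(\hat x)-F(x_N)\le F(\hat x)+F_*(\hat s/\bar\mu)+\frac{\langle x_N,\hat s\rangle}{\bar\mu}\le\Phi+3\nu.$$
Summing (5.2) and applying the Cauchy–Schwarz inequality, we obtain
$$N^2\le\Big(\sum_{k<N}\varepsilon_k\Big)\Big(\sum_{k<N}\varepsilon_k^{-1}\Big)\le2\Lambda\big(600(\Phi+3\nu)+30N\big).$$
Hence $N=O(\Lambda+\sqrt{\Lambda(\Phi+\nu)})$.

*(Conclusion)* By (5.3), $\Lambda(w_N)\le1+\log3$ and $\bar\mu\le\bar\mu(w_N)\le3\bar\mu$. These bounds also hold if $N=0$. Lemma 4 and Theorem 5 therefore account for Step 3.

Finally, $\hat s-\mu(w_0)\hat x^\sharp\in cl(\mathcal K^\sharp)$. By Proposition 1(d), $F(\hat x)+F_*(\hat s)\le-\nu-\nu\log\mu(w_0)$. This is the inequality $\Phi+\nu\le\nu\Lambda$. □

**Corollary 1.** *From any strictly feasible pair, the duality gap of (3.1) can be reduced by a factor $\epsilon\in(0,1)$ in*
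$$O\big(\Lambda+\sqrt{\Lambda(\Phi+\nu)}+\sqrt\nu\log\epsilon^{-1}\big)$$
*full Newton steps.*

*Proof.* Take $w_{\rm out}=\epsilon\,\nu^{-1}\langle\hat x,\hat s\rangle\,e^\sharp$. □

For a symmetric cone of rank $r$ with $F=-\log\det$, we have $\nu=r$, and $\mu(w_0)$ is the least eigenvalue of the target in [5]. The centering bound there is of order $\sqrt r\,\Lambda$. Suppose that $k\le r/2$ of these eigenvalues equal $\exp(-\ell)$, with $\ell\ge r/k$, and that the others equal one. Then Theorem 6 replaces $\sqrt r\,\ell$ by $\sqrt k\,\ell$.

The ratio test need not be exact. The estimates for $F_w$ and the Newton steps use only that $\mu_i>0$ and $u_i\in cl(\mathcal K_i^\sharp)$. One may thus start from weights $\mu_i$ that are too small by a factor of at most two. This increases $\Lambda$ by at most $\log2$.

## 6. Smooth target maps

In this section $n\ge2$. For a barrier family $\{G_w\}$, write $S(x,w)=-\nabla G_w(x)$. The family is *smooth at $w$* if $S$ is $C^1$ on $\mathcal K\times U$ for some neighborhood $U$ of $w$.

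In that case, the implicit function theorem shows that the weighted analytic center $(x,s)$ of (3.1) is differentiable at $w$. With $H=\nabla^2G_w(x)$ and $J(x)=\partial_wS(x,w)$, its derivative in a direction $\dot w$ is determined by
$$\dot x\in L,\qquad\dot s\in L^\perp,\qquad\dot s+H\dot x=J(x)\dot w. \tag{6.1}$$
The family is *well conditioned at $w$* if there is a constant $C$ such that
$$C^{-1}\|\dot w\|\le|\dot x|_x+|\dot s|_s\le C\|\dot w\| \tag{6.2}$$
for all $\dot w$ and all strictly feasible problems (3.1) over $\mathcal K$. It is *stable at $w$* if the upper bound holds. The constant may depend on $\mathcal K$, on the family and on $w$.

Below, $\asymp$ denotes equality up to such constants, and $\|h\|_H^2=\langle Hh,h\rangle$.

**Lemma 5.** *If the family is smooth at $w$, then*
$$|\dot x|_x+|\dot s|_s\asymp|J(x)\dot w|_s\asymp\|J(x)\dot w\|_{H^{-1}}.$$
*In particular, it is well conditioned at $w$ if and only if $\|J(x)\dot w\|_{H^{-1}}\asymp\|\dot w\|$ uniformly in $x\in\mathcal K$.*

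*Proof.* Apply Proposition 1(b) and (d) to a normal multiple of $G_w$. This gives $\|\cdot\|_H\asymp|\cdot|_x$ and $\|\cdot\|_{H^{-1}}\asymp|\cdot|_s$. Since $\langle\dot x,\dot s\rangle=0$, equation (6.1) gives
$$\|\dot x\|_H^2+\|\dot s\|_{H^{-1}}^2=\|J(x)\dot w\|_{H^{-1}}^2.$$
Every $x\in\mathcal K$ occurs as the primal center of some problem: take $\hat x=x$ and $c=S(x,w)$. □

### 6.1. An analytic target map

**Theorem 7.** *Every regular cone $\mathcal K$ has a real-analytic barrier family, indexed by $W=\mathcal K$, that is stable at every target. For every strictly feasible problem (3.1), its target map is a real-analytic diffeomorphism from $\mathcal F_p^\circ\times\mathcal F_d^\circ$ onto $\mathcal K$. The ray through $e$ corresponds to the central path of the universal barrier.*

*Proof.* Let $B=\{q\in cl(\mathcal K^\sharp):\langle q,e\rangle=1\}$, with its $(n-1)$-dimensional Lebesgue measure. For $x,w\in\mathcal K$, define the analytic functions
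$$\varphi(x,w)=\int_B\frac{dq}{\langle q,x\rangle^n\langle q,w\rangle^n},\qquad G_w(x)=\langle e^\sharp,w\rangle\log\varphi(x,w).$$

*(Barrier property)* Integration along rays shows that $\varphi(x,w)$ is a constant multiple of
$$\int_{\mathcal K^\sharp}\exp(-\langle q,x\rangle)\left(\frac{\langle q,e\rangle}{\langle q,w\rangle}\right)^ndq. \tag{6.3}$$
For $w=e$ this is the characteristic function of $\mathcal K$. That function tends to $\infty$ at the boundary [10, Section I.3]. Its logarithm is the universal barrier, up to scaling and an additive constant [11]. This proves the last assertion of the theorem. For fixed $w$, the extra factor in (6.3) lies between two positive constants, so $G_w$ also tends to $\infty$ at the boundary. It is clearly logarithmically homogeneous.

Let $\mathrm E_w$ denote expectation for the probability density proportional to the integrand of (6.3), and put $Y=\langle q,h\rangle$. The second derivative of $\log\varphi(\cdot,w)$ along $h$ is $\operatorname{Var}_wY$, which is positive for $h\ne0$. The third derivative is $-\mathrm E_w(Y-\mathrm E_wY)^3$.

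The densities for $w$ and $e$ agree within a factor $\kappa$ that is independent of $x$. The latter density is log-concave. Hence $\operatorname{Var}_wY\ge\kappa^{-1}\operatorname{Var}_eY$, and Borell's moment inequality [3] gives
$$\mathrm E_w|Y-\mathrm E_wY|^3\le8\kappa\,\mathrm E_e|Y-\mathrm E_eY|^3\le C_0\kappa\,(\operatorname{Var}_eY)^{3/2}$$
with an absolute constant $C_0$. A positive multiple of $G_w$ is therefore a normal barrier.

*(Bijectivity)* Fix $x$, and put
$$Z(w)=-\nabla_x\varphi(x,w)=n\int_B\frac{q\,dq}{\langle q,x\rangle^{n+1}\langle q,w\rangle^n}\in\mathcal K^\sharp.$$
Then $Z=-\nabla\psi$, where
$$\psi(w)=\frac n{n-1}\int_B\frac{dq}{\langle q,x\rangle^{n+1}\langle q,w\rangle^{n-1}}.$$
The function $\psi$ has a positive definite Hessian on $\mathcal K$. The same formula extends it to a nonnegative lower semicontinuous function on $cl(\mathcal K)$, possibly with infinite values.

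For $z\in\mathcal K^\sharp$, the coercive function $\psi+\langle z,\cdot\rangle$ attains its minimum on $cl(\mathcal K)$. If $w\in\partial\mathcal K$, then $\psi(w+te)\to\psi(w)$ as $t\downarrow0$, by monotone convergence. Meanwhile $\langle Z(w+te),e\rangle$ is at least a positive multiple of $\varphi(w+te,e)$, which tends to $\infty$. So the minimum is not on the boundary, and $Z(w)=z$ has a unique solution in $\mathcal K$.

Thus $Z:\mathcal K\to\mathcal K^\sharp$ is an analytic diffeomorphism. It is homogeneous of degree $-n$, so it induces an analytic diffeomorphism between the spaces of rays. The map
$$S(x,w)=\frac{\langle e^\sharp,w\rangle}{\varphi(x,w)}\,Z(w) \tag{6.4}$$
induces the same map on rays and is homogeneous of degree one in $w$. It is therefore also an analytic diffeomorphism from $\mathcal K$ onto $\mathcal K^\sharp$.

It follows that $\{G_w\}$ is a barrier family and that $J(x)$ is always invertible. By Theorem 4 and (6.1), its target map is an analytic diffeomorphism on $\mathcal F_p^\circ\times\mathcal F_d^\circ$.

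*(Stability)* For $q\in B$ we have $|\langle q,\dot w\rangle|\le|\dot w|_w\langle q,w\rangle$. Differentiating under the integrals gives
$$n|\dot w|_wZ\pm\dot Z\in cl(\mathcal K^\sharp),\qquad|\dot\varphi|\le n|\dot w|_w\,\varphi.$$
By (6.4), $|J(x)\dot w|_s\le(2n+1)|\dot w|_w$ for every $x$. Lemma 5 completes the proof. □

### 6.2. Well-conditioned target maps

**Theorem 8.** *For a regular cone $\mathcal K$, the following are equivalent.*

(a) *$cl(\mathcal K)$ is polyhedral.*

(b) *$\mathcal K$ has a real-analytic barrier family that is well conditioned at every target.*

(c) *$\mathcal K$ has a barrier family that is smooth and well conditioned at one target.*

*Proof.* Clearly (b) implies (c).

*(a) implies (b).* Let $\mathcal K=\{x:\langle q_j,x\rangle>0,\ 1\le j\le M\}$, and let $Q$ be the matrix with rows $q_j$. It has full column rank. For $w\in\mathbb E$, put
$$\pi_j=\exp\langle q_j,w\rangle,\qquad G_w(x)=-\sum_j\pi_j\log\langle q_j,x\rangle.$$
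Each $G_w$ is a weighted barrier. The vector $S(x,w)$ is the gradient in $w$ of $\sum_j\pi_j/\langle q_j,x\rangle$. With $\Pi=\operatorname{diag}(\pi)$, $X=\operatorname{diag}(Qx)$ and $D=\Pi X^{-1}$, we have
$$J=Q^TDQ\succ0,\qquad H=Q^T\Pi X^{-2}Q.$$

Any $s\in\mathcal K^\sharp$ is a combination of the $q_j$ with positive coefficients. Hence $\sum_j\pi_j/\langle q_j,x\rangle-\langle s,w\rangle$ is coercive in $w$, and $S(x,w)=s$ has exactly one solution. This is Birch's theorem [2]. So $\{G_w\}$ is an analytic barrier family.

By the Cauchy–Schwarz inequality, $|\langle J\dot w,h\rangle|\le\|\Pi^{1/2}Q\dot w\|\,\|h\|_H$. This gives the upper bound required by Lemma 5.

For the lower bound, we use the theorem of Stewart [27] and Todd [28]: the matrices $DQ(Q^TDQ)^{-1}$ are bounded as $D$ ranges over all positive diagonal matrices. Consequently
$$\|J^{-1}v\|_H=\|\Pi^{-1/2}DQ(Q^TDQ)^{-1}v\|\le C\|v\|,$$
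with $C$ independent of $x$. It follows that
$$\|\dot w\|^2=\langle J\dot w,J^{-1}\dot w\rangle\le C\,\|J\dot w\|_{H^{-1}}\|\dot w\|.$$

*(c) implies (a).* Let $w$ be the target in (c). Define $\Psi:\mathcal K\to\mathbb E$ by
$$\Psi(x)=\nabla_w\big(G_w(e)-G_w(x)\big).$$
The difference $G_w(x)-G_w(x+h)$ is the integral of $\langle S(x+th,w),h\rangle$ over $t\in[0,1]$. Hence $\Psi$ is well defined, and
$$\Psi(x+h)-\Psi(x)=\int_0^1J(x+th)^Th\,dt.$$
So $\Psi$ is $C^1$ with derivative $J(x)^T$. By Lemma 5, the square matrix $J(x)$ is invertible. Taking adjoints in that lemma gives
$$\|J(x)^Th\|\asymp\|h\|_H\asymp|h|_x \tag{6.5}$$
uniformly in $x$.

The degree $\langle S(x,w),x\rangle$ does not depend on $x$. Differentiating it in $w$ shows that $J(x)^Tx$ is a fixed vector $v$, which is nonzero by (6.5).

Let $\Omega=\{x\in\mathcal K:\langle e^\sharp,x\rangle=1\}$, a bounded convex domain of dimension $n-1$. Let $\bar\Psi:\Omega\to\mathbb E/\mathbb Rv$ be induced by $\Psi$. For $h\ne0$ tangent to $\Omega$, (6.5) gives
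$$\|D\bar\Psi(x)h\|=\min_t\|J(x)^T(h-tx)\|\asymp\min_t|h-tx|_x=\frac12\Big(\frac1{t_+}+\frac1{t_-}\Big), \tag{6.6}$$
where $t_\pm>0$ are defined by $x\pm t_\pm h\in\partial\Omega$. The last equality follows from (2.1), because the ratios $\langle u,h\rangle/\langle u,x\rangle$ fill the interval $[-1/t_+,1/t_-]$.

The right side of (6.6) is the Finsler norm of the Hilbert metric of $\Omega$. This is a length metric whose closed balls are compact. By (6.6), $\bar\Psi$ is a local diffeomorphism, and every partial lift of a line segment has bounded Hilbert length. Such a lift stays in a compact subset of $\Omega$, so it extends over the whole segment.

A local homeomorphism from a connected domain into $\mathbb R^{n-1}$ with this continuation property is a homeomorphism onto $\mathbb R^{n-1}$ [23, Section 5.3]. Integrating (6.6) along curves now shows that $\bar\Psi$ is bi-Lipschitz for the Hilbert metric.

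Colbois and Verovic [7] proved that a bounded convex domain whose Hilbert metric embeds quasi-isometrically in a finite-dimensional normed space is the interior of a polytope. Hence $cl(\mathcal K)$ is polyhedral. □

For the family used to prove (b), the map $\Psi$ is $\sum_j\pi_jq_j\log\langle q_j,x\rangle$, up to a translation. This is essentially the map with which A. Bernig [1] flattened the Hilbert geometry of a polytope.

## 7. Conclusion

Bijective target maps and efficient target following require only a normal barrier and a ratio test in the dual cone. Theorems 4 and 6 therefore apply to homogeneous cones, hyperbolicity cones, exponential and power cones, and their products. Analytic dependence on the target, with data-independent stability, is also available on every regular cone. What separates polyhedral cones from all others, including second-order and semidefinite cones, is the two-sided bound (6.2) for smooth barrier families.

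Two limitations remain. The explicit map of Theorem 4 need not be smooth or symmetric in the primal and dual variables. For the analytic map of Theorem 7 we have proved no polynomial iteration bound. We do not know whether a single barrier family on a general cone can have the advantages of both.

## References

[1] A. Bernig. Hilbert geometry of polytopes. *Arch. Math.*, 92:314–324, 2009.

[2] M. W. Birch. Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. Ser. B*, 25:220–233, 1963.

[3] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[4] C. B. Chua. Target following algorithms for semidefinite programming. Research Report CORR 2006-10, University of Waterloo, 2006.

[5] C. B. Chua. $T$-algebras and linear optimization over symmetric cones. Preprint, Nanyang Technological University.

[6] C. B. Chua. Target-following framework for symmetric cone programming. Preprint, Nanyang Technological University.

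[7] B. Colbois and P. Verovic. Hilbert domains that admit a quasi-isometric embedding into Euclidean space. *Adv. Geom.*, 11:465–470, 2011.

[8] P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. Preprint, 2024.

[9] M. E.-Nagy, Yu. Nesterov, and P. R. Rigó. Multiconic optimization for symmetric cones and hyperbolic coupling. arXiv:2605.12658, 2026.

[10] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[11] O. Güler. Barrier functions in interior point methods. *Math. Oper. Res.*, 21:860–885, 1996.

[12] B. Jansen, C. Roos, T. Terlaky, and J.-P. Vial. Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.*, 62:197–231, 1996.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Springer, 1991.

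[14] Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[15] L. McLinden. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific J. Math.*, 88:101–161, 1980.

[16] S. Mizuno. A new polynomial time method for a linear complementarity problem. *Math. Program.*, 56:31–43, 1992.

[17] R. D. C. Monteiro and J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.*, 23:39–60, 1998.

[18] Yu. Nesterov. Parabolic target space and primal-dual interior-point methods. *Discrete Appl. Math.*, 156:2079–2100, 2008.

[19] Yu. Nesterov. Towards non-symmetric conic optimization. *Optim. Methods Softw.*, 27:893–917, 2012.

[20] Yu. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.

[21] Yu. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

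[22] Yu. Nesterov and A. Nemirovski. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.*, 8:533–560, 2008.

[23] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[24] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 40:59–93, 1988.

[25] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

[26] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[27] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[28] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[29] L. Tunçel. Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Found. Comput. Math.*, 1:229–254, 2001.
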